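\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\usepackage{tikz}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dive}{\operatorname{div}}

\title{A note on the threshold for Faber-Krahn type inequalities for the vector Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We weight the surface measure of a cavity in $\R^3$ by $\rho^{-p}$, where $0\le p<2$ and $\rho$ is the local scale at which the boundary is a graph with a fixed Lipschitz constant. Among cavities with connected boundary and given weighted perimeter, the first Maxwell eigenvalue is shown to have a positive infimum if and only if $p\ge 7/5$. Under the restriction $\rho\ge r$, with $r$ small, we also determine up to constant factors the infimum of every eigenvalue at unit volume and at unit perimeter.
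\end{abstract}

\section{Introduction}

Let $\Omega$ be a bounded Lipschitz domain in $\R^3$ with connected boundary and outer unit normal $\nu$. The subject of this note is the Maxwell eigenvalue problem
\begin{equation}\label{pb}
\begin{cases}
\curl\curl u=\lambda u &\text{in }\Omega,\\
\dive u=0 &\text{in }\Omega,\\
u\times\nu=0 &\text{on }\partial\Omega,
\end{cases}
\end{equation}
whose eigenvalues, repeated according to multiplicity, are denoted by
\[
0<\lambda_1^\Omega\le\lambda_2^\Omega\le\dots .
\]
Krej\v{c}i\v{r}\'{\i}k, Lamberti and Zaccaron \cite{klz} showed that neither the volume $|\Omega|$ nor the perimeter $|\partial\Omega|$ bounds $\lambda_1^\Omega$ from below. Their examples are flat cuboids and dumbbells, whose boundaries degenerate. We determine how much the boundary has to degenerate for the eigenvalues to be small.

Fix $M>0$ once and for all. We call a ball $B(x,s)$ with $x\in\partial\Omega$ \emph{admissible} if, in some orthonormal coordinates $y=(y',y_3)$,
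\[
\Omega\cap B(x,s)=\{y\in B(x,s):\ y_3<g(y')\}
\]
for an $M$-Lipschitz function $g:\R^2\to\R$. Let $\A$ be the class of bounded domains with connected boundary such that every boundary point is the center of an admissible ball. A bounded domain with connected boundary belongs to $\A$ for all $M$ if it is of class $C^1$, and for large $M$ if it is Lipschitz. For $\Omega\in\A$ and $0\le p<2$ we set
\[
\rho(x)=\sup\{s:\ B(x,s)\text{ is admissible}\},\qquad
P_p(\Omega)=\int_{\partial\Omega}\rho^{-p}\,d\sigma .
\]
Thus $P_0$ is the perimeter and $P_p(t\Omega)=t^{2-p}P_p(\Omega)$. Throughout, $c$ and $C$ are positive constants depending only on $M$, and $a\asymp b$ means $cb\le a\le Cb$. Further dependence on $p$ is shown by a subscript.

We prove that, for $0\le p<2$,
\begin{equation}\label{threshold}
\inf_{\substack{\Omega\in\A\\ P_p(\Omega)=1}}\lambda_1^\Omega>0
\qquad\Longleftrightarrow\qquad p\ge\frac75 .
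\end{equation}
Hence the failure found in \cite{klz} for $p=0$ persists for all $p<7/5$, and no further. We also find the exact rate of failure under the two original constraints. If $\A_r$ is the class of all $\Omega\in\A$ with $\rho\ge r$ on $\partial\Omega$, then
\begin{align}
\inf_{\substack{\Omega\in\A_r\\ |\Omega|=1}}\lambda_k^\Omega&\asymp\min\big\{k^{2/3},\ r^{6}k^{8/3}\big\},\label{vol}\\
\inf_{\substack{\Omega\in\A_r\\ |\partial\Omega|=1}}\lambda_k^\Omega&\asymp\min\big\{k^{2/3},\ r^{10/3}k^{8/3}\big\},\label{per}
\end{align}
for all $k\ge1$ and $0<r\le r_0(M)$. See Theorems~\ref{thm:threshold} and~\ref{thm:rates}. These statements identify the optimal exponents. We do not determine optimal constants or optimal shapes.

All the lower bounds come from a single inequality, valid for every $\Omega\in\A$, whatever the genus of its boundary, and for every $k\ge1$:
\begin{equation}\label{main}
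\frac1{\lambda_k^\Omega}\le C\left(\frac{|\Omega|^{2/3}}{k^{2/3}}+\frac{P_1(\Omega)\,P_{7/5}(\Omega)^{5/3}}{k^{8/3}}\right).
\end{equation}
The upper bounds come from smooth cavities, diffeomorphic to a ball, in which a part of the wall is drawn out into a long wire and wound into a coil. Product domains like the dumbbells of \cite{klz} reach neither the threshold in \eqref{threshold} nor the rate in \eqref{per}, see Remark~\ref{rem:product}.

The exponents have a physical interpretation, which motivates the examples but is not used in the proofs. By Thomson's formula, the squared frequency of a resonant circuit is the reciprocal of the product of its capacitance and its inductance. In \eqref{main} these two quantities are represented by $P_1$ and $P_{7/5}^{5/3}$. A wire of length $\ell$ and unit thickness has inductance of order $\ell^{5/3}$ when wound into a compact coil, as in the problem of the coil of greatest self-induction treated by Gauss and Maxwell \cite[Art.~706]{maxwell}.

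We use the energy space $X(\Omega)$ of divergence-free fields in $H_0(\curl,\Omega)$, the latter being the closure of $C_c^\infty(\Omega)^3$ in $H(\curl,\Omega)$. The min-max principle reads
\begin{equation}\label{minmax}
\lambda_k^\Omega=\min_{\substack{V\subset X(\Omega)\\ \dim V=k}}\ \max_{u\in V\setminus\{0\}}\frac{\int_\Omega|\curl u|^2\,dx}{\int_\Omega|u|^2\,dx}.
\end{equation}

The earlier geometric lower bounds known to us concern special classes of domains. For convex domains there are bounds in terms of the diameter \cite{pauly} and of the John ellipsoid \cite{savo}. Henrot, Mazari-Fouquer, Privat and Stantejsky \cite{hmps} recently proved that $\lambda_1^\Omega|\partial\Omega|$ has a positive infimum in that class. Without convexity, bounds are available for domains star-shaped with respect to a ball \cite{licht}, for convex domains with holes \cite{cng}, and for domains with a shellable triangulation \cite{clv}. In the opposite direction, as reported in \cite[\S1.4]{hmps}, Lamberti, Provenzano and Sempio have extended the construction of \cite{klz} and obtained further topological balls with $\lambda_1^\Omega|\partial\Omega|\to0$. We are not aware of an earlier bound of optimal order for cavities of arbitrary shape, even for $k=1$.

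Finally, we mention the classical ingredients of the proof of \eqref{main}. Writing a field as a vector potential in $\R^3$ plus a gradient, and extending the scalar potential from the complement of $\Omega$, is the device behind the regular decomposition of Birman and Solomyak \cite{bs}. We combine it with the Cwikel-Lieb-Rozenblum inequality and with a standard way of cutting a weighted tree.

\section{Lipschitz domains}

In this section $\Omega$ is any domain in $\A$. An admissible ball has a radius lying in $\Omega$, so $\rho\le\operatorname{diam}\Omega$. A ball centered on $\partial\Omega$ and contained in an admissible ball is admissible. Therefore $\rho$ is $1$-Lipschitz, and it has a positive minimum.

Put $\varepsilon=1/(14(M+1)(M+2))$. Choose a maximal family of points $z_1,\dots,z_N\in\partial\Omega$ such that the balls $B(z_i,\varepsilon\rho_i)$ are pairwise disjoint, where $\rho_i=\rho(z_i)$. Set
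\[
B_i=B(z_i,3\varepsilon\rho_i),\qquad 2B_i=B(z_i,6\varepsilon\rho_i).
\]
Let $g_i$ be a function describing $\Omega$ in the admissible ball $B(z_i,\rho_i/2)$, in coordinates with origin $z_i$. In those coordinates we define
\[
Q_i=\{|y'|<s_i,\ |y_3-g_i(y')|<s_i\},\qquad Q_i^+=Q_i\cap\{y_3>g_i(y')\},
\]
where $s_i=\rho_i/(2M+4)$. Then
\[
2B_i\subset Q_i\subset B(z_i,\rho_i/2),\qquad Q_i^+=Q_i\setminus\overline\Omega .
\]
We write $i\sim j$ if $B_i\cap B_j\cap\partial\Omega\ne\emptyset$, allowing $i=j$. This relation defines a graph on $\{1,\dots,N\}$.

The proof of the next theorem relies on Lemmas~\ref{lem:cover}, \ref{lem:tree} and~\ref{lem:clr}, which are given at the end of the section.

\begin{Thm}\label{thm:main}
Inequality \eqref{main} holds for all $\Omega\in\A$ and all $k\ge1$. Moreover,
\begin{equation}\label{LC}
\lambda_1^\Omega\,P_1(\Omega)\,P_{7/5}(\Omega)^{5/3}\ge c .
\end{equation}
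\end{Thm}

\begin{proof}
We write $P_p$ for $P_p(\Omega)$.

\emph{Step 1. Potentials.} Let $u\in X(\Omega)$. Its extension by zero, still called $u$, belongs to $H(\curl,\R^3)$. Define $A$ through its Fourier transform,
\[
\hat A(\xi)=\hat u(\xi)-|\xi|^{-2}\big(\xi\cdot\hat u(\xi)\big)\xi .
\]
Since $|\xi||\hat A|=|\xi\times\hat u|$, we have $A\in H^1(\R^3)^3$ and
\begin{equation}\label{gradA}
\int_{\R^3}|\nabla A|^2\,dx=\int_\Omega|\curl u|^2\,dx .
\end{equation}
The field $u-A$ is curl-free in $\R^3$, so $u=A+\nabla\phi$ with $\phi\in H^1_{\rm loc}(\R^3)$. Let $m_i$ be the mean value of $\phi$ on $Q_i^+$. We fix the additive constant in $\phi$ by requiring $m_1=0$. Then $A$ and all the $m_i$ depend linearly on $u$.

Outside $\overline\Omega$ we have $\nabla\phi=-A$. We put
\[
a_i^2=\int_{Q_i^+}|\nabla\phi|^2\,dx=\int_{Q_i^+}|A|^2\,dx,\qquad b_i^2=\sum_{j\sim i}a_j^2 .
\]
Define $\phi_i\in H^1(Q_i)$ by reflection from the exterior side,
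\[
\phi_i(y)=\phi\big(y',\,g_i(y')+|y_3-g_i(y')|\big).
\]
The map $y\mapsto(y',y_3-g_i(y'))$ preserves volume and is $(M+1)$-bi-Lipschitz. It sends $Q_i^+$ onto a circular cylinder of radius and height $s_i$. The Poincar\'e inequality on that cylinder gives
\begin{equation}\label{poincare}
\|\nabla\phi_i\|_{L^2(Q_i)}+\rho_i^{-1}\|\phi_i-m_i\|_{L^2(Q_i)}\le Ca_i .
\end{equation}
If $i\sim j$, we take the $L^2$ norm of $m_i-m_j=(\phi-m_j)-(\phi-m_i)$ on $Q_i^+\cap Q_j^+$. By \eqref{poincare} and Lemma~\ref{lem:cover}(ii),(iii), we obtain
\begin{equation}\label{edge}
|m_i-m_j|\le C\rho_i^{-1/2}b_i .
\end{equation}

\emph{Step 2. Extension of the scalar potential.} Take $\eta_i\in C_c^\infty(2B_i)$ with $0\le\eta_i\le1$, $\eta_i=1$ on $B_i$ and $|\nabla\eta_i|\le C/\rho_i$. Set
\[
\chi_i=\eta_i\prod_{j<i}(1-\eta_j),\qquad \psi=\sum_i\chi_i\phi_i\in H^1(\R^3).
\]
Lemma~\ref{lem:cover}(ii) shows that $|\nabla\chi_i|\le C/\rho_i$ and that the sets $Q_i$ have bounded overlap. Hence, by \eqref{poincare},
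\[
\int_{\R^3}|\nabla\psi|^2\,dx\le C\sum_i\int_{Q_i}\big(|\nabla\phi_i|^2+\rho_i^{-2}\phi_i^2\big)dx\le C\sum_i\big(a_i^2+\rho_im_i^2\big).
\]
The function $\sum_i\chi_i=1-\prod_i(1-\eta_i)$ equals $1$ on $\bigcup_iB_i$, which is a neighborhood of $\partial\Omega$. Thus $\psi=\phi$ on the exterior part of this neighborhood, and $(\phi-\psi)|_\Omega\in H^1_0(\Omega)$. Since $\dive u=0$ in $\Omega$, it follows that
\[
\int_\Omega|u|^2\,dx=\int_\Omega u\cdot(A+\nabla\psi)\,dx .
\]
With $W_1=\mathbf 1_\Omega+\sum_i\mathbf 1_{Q_i}$, the Cauchy-Schwarz inequality now gives
\begin{equation}\label{step2}
\int_\Omega|u|^2\,dx\le C\int_{\R^3}W_1|A|^2\,dx+C\sum_i\rho_im_i^2 .
\end{equation}

\emph{Step 3. Cutting the boundary.} Let $h=\lceil k/8\rceil$. Our graph is connected by Lemma~\ref{lem:cover}(i), so it has a spanning tree $T$. Apply Lemma~\ref{lem:tree} to $T$ twice, with the weights $\rho_i$ and $\rho_i^{3/5}$. Let $S$ consist of the vertex $1$ and of the at most $2(h-1)$ vertices so obtained. By Lemma~\ref{lem:cover}(iv), every component $K$ of $T\setminus S$ satisfies
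\begin{equation}\label{pieces}
\sum_{i\in K}\rho_i\le\frac{CP_1}{h},\qquad \sum_{i\in K}\rho_i^{3/5}\le\frac{CP_{7/5}}{h}.
\end{equation}
Assume that $m_i=0$ for all $i\in S$. This imposes at most $2(h-1)$ linear conditions on $u$. Each $i\in K$ is joined to $S$ by a simple path in $T$ all of whose vertices but the last lie in $K$. Summing \eqref{edge} along this path yields
\[
m_i^2\le C\Big(\sum_{j\in K}\rho_j^{-1/2}b_j\Big)^2\le C\Big(\sum_{j\in K}\rho_j^{3/5}\Big)\sum_{j\in K}\rho_j^{-8/5}b_j^2 .
\]
We multiply by $\rho_i$, and sum first over $i\in K$ and then over all components. With $W_2=\sum_i\rho_i^{-8/5}\mathbf 1_{Q_i}$, we get from \eqref{pieces} and Lemma~\ref{lem:cover}(ii) that
\begin{equation}\label{step3}
\sum_i\rho_im_i^2\le C\frac{P_1P_{7/5}}{h^2}\sum_j\rho_j^{-8/5}b_j^2\le C\frac{P_1P_{7/5}}{h^2}\int_{\R^3}W_2|A|^2\,dx .
\end{equation}

\emph{Step 4. Conclusion.} By Lemma~\ref{lem:cover}(ii),(iv),
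\[
\int_{\R^3}W_1^{3/2}dx\le C|\Omega|,\qquad
\int_{\R^3}W_2^{3/2}dx\le C\sum_i\rho_i^{3-12/5}\le CP_{7/5}.
\]
We require each of the three components of $A$ to lie in the subspaces which Lemma~\ref{lem:clr} associates with $W_1$ and with $W_2$. This imposes at most $6(h-1)$ further linear conditions on $u$. If all the conditions hold, then \eqref{gradA}, \eqref{step2} and \eqref{step3} give
\[
\int_\Omega|u|^2\,dx\le C\left[\Big(\frac{|\Omega|}{h}\Big)^{2/3}+\frac{P_1P_{7/5}}{h^2}\Big(\frac{P_{7/5}}{h}\Big)^{2/3}\right]\int_\Omega|\curl u|^2\,dx .
\]
There are at most $8(h-1)\le k-1$ conditions in total. Every $k$-dimensional subspace of $X(\Omega)$ therefore contains a non-zero field satisfying them. Since $h\ge k/8$, inequality \eqref{main} follows from \eqref{minmax}.

Finally, the isoperimetric inequality and Lemma~\ref{lem:cover}(iv) give
\[
|\Omega|^{2/3}\le C\sum_i\rho_i^2\le C\Big(\sum_i\rho_i\Big)\Big(\sum_i\rho_i^{3/5}\Big)^{5/3}\le CP_1P_{7/5}^{5/3}.
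\]
Hence \eqref{LC} follows from \eqref{main} with $k=1$.
\end{proof}

\begin{Rem}\label{rem:product}
Let $\Omega=\omega\times(0,\ell)\in\A$ with $\omega$ simply connected. By \cite{cd}, $\lambda_1^\Omega$ is at least the smaller of $\pi^2/\ell^2$ and the first Dirichlet eigenvalue of $\omega$. Hence $\lambda_1^\Omega\ge c(\operatorname{diam}\Omega)^{-2}$. Lemma~\ref{lem:cover}(i),(iv) gives $\operatorname{diam}\Omega\le C\sum_i\rho_i\le CP_1(\Omega)$, so that
\[
\lambda_1^\Omega\ge c\,P_1(\Omega)^{-2}.
\]
Among such products, the infimum in \eqref{threshold} is thus positive already for $p=1$. Likewise, those in $\A_r$ with unit perimeter satisfy $\lambda_1^\Omega\ge cr^2$, which is far above the order $r^{10/3}$ in \eqref{per}.
\end{Rem}

It remains to prove the three lemmas. They are standard in nature, and we give the arguments in the form needed above.

\begin{Lem}\label{lem:cover}
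The following statements hold.
\begin{itemize}
\item[(i)] The balls $B_i$ cover $\partial\Omega$, and the graph defined by $\sim$ is connected.
\item[(ii)] If $Q_i\cap Q_j\ne\emptyset$, then $\rho_i/3\le\rho_j\le3\rho_i$. For each $i$ there are at most $C$ such indices $j$.
\item[(iii)] If $i\sim j$, then $|Q_i^+\cap Q_j^+|\ge c\rho_i^3$.
\item[(iv)] $P_p(\Omega)\asymp\sum_i\rho_i^{2-p}$ for $0\le p<2$, and $\sum_i\rho_i^3\le C|\Omega|$.
\end{itemize}
\end{Lem}

\begin{proof}
(i) Let $x\in\partial\Omega$. By maximality there is an index $i$ with
\[
|x-z_i|<\varepsilon(\rho(x)+\rho_i)\le\varepsilon(2\rho_i+|x-z_i|).
\]
Hence $x\in B_i$. The graph is connected because $\partial\Omega$ is.

(ii) We have $|\rho_i-\rho_j|\le|z_i-z_j|<(\rho_i+\rho_j)/2$, which gives the first claim. The corresponding balls $B(z_j,\varepsilon\rho_j)$ are disjoint, have radius at least $\varepsilon\rho_i/3$, and lie in $B(z_i,3\rho_i)$. Their number is at most $(9/\varepsilon)^3$.

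(iii) Take $x\in B_i\cap B_j\cap\partial\Omega$. By (ii), $B(x,\varepsilon\rho_i)\subset2B_i\cap2B_j$. The part of this ball in the cone $\{y_3-x_3>M|y'-x'|\}$, written in the coordinates of $Q_i$, lies outside $\overline\Omega$. It is therefore contained in $Q_i^+\cap Q_j^+$.

(iv) The set $\partial\Omega\cap Q_i$ is the graph of $g_i$ over a disk of radius $s_i$, so its area is $\asymp\rho_i^2$. On this set $\rho_i/2\le\rho\le3\rho_i/2$. Moreover, $|\Omega\cap Q_i|=\pi s_i^3$. Both claims follow by summing over $i$ and using (i) and (ii).
\end{proof}

\begin{Lem}\label{lem:tree}
Let the vertices of a finite tree carry positive weights with sum $w$, and let $h\ge1$ be an integer. One can remove at most $h-1$ vertices so that every remaining component has weight at most $w/h$.
\end{Lem}

\begin{proof}
Choose a root. Call a vertex heavy if it weighs more than $w/h$ together with its descendants. If there is a heavy vertex, mark one farthest from the root, discard it with its descendants, and repeat on the tree that is left. Each step discards a weight greater than $w/h$, so there are at most $h-1$ steps.

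Now remove only the marked vertices from the original tree. Each component is either the tree left at the end, or the subtree below a child of a marked vertex at the moment of marking. Its top vertex was not heavy in either case, so its weight is at most $w/h$.
\end{proof}

\begin{Lem}\label{lem:clr}
Let $W\ge0$ be a bounded measurable function on $\R^3$ with compact support, and let $h\ge1$ be an integer. There is a subspace of $H^1(\R^3)$ of codimension at most $h-1$ on which
\[
\int_{\R^3}Wf^2\,dx\le C\Big(\frac1h\int_{\R^3}W^{3/2}dx\Big)^{2/3}\int_{\R^3}|\nabla f|^2\,dx .
\]
\end{Lem}

\begin{proof}
We may assume $\int W>0$. The Cwikel-Lieb-Rozenblum inequality (see \cite{cwikel,flw}) states that, for $t>0$, the operator $-\Delta-tW$ in $L^2(\R^3)$ has at most $C_0t^{3/2}\int W^{3/2}$ negative eigenvalues, counted with multiplicity. Here $C_0$ is an absolute constant. Choose $t$ so that this bound equals $h/2$. Then there are at most $h-1$ negative eigenvalues. Every $f\in H^1(\R^3)$ which is $L^2$-orthogonal to the corresponding eigenfunctions satisfies $t\int Wf^2\le\int|\nabla f|^2$.
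\end{proof}

\section{Coil domains}

In this section we construct domains $\Omega_{n,k}$, for integers $n,k\ge1$, by removing $k$ systems of thick wires from a box. The plane $\{x_3=-3n\}$ will be called the floor. The wires run along edges of the lattice $\mathbb Z^3$.

In the $(x_1,x_3)$-plane, consider the square spiral from $(n,-n)$ to $(2n,-2n)$ formed by the $n$ turns
\[
(i,-i)\to(i,i)\to(-i,i)\to(-i,-i-1)\to(i+1,-i-1),\qquad n\le i\le2n-1,
\]
see Figure~\ref{fig}. The turn $i$ has an \emph{ascending side} on $\{x_1=i\}$ and a \emph{descending side} on $\{x_1=-i\}$. For $1\le j\le n$, let $S_j$ be the copy of this spiral in the plane $\{x_2=3j\}$. For $j<n$, we join the end of $S_j$ to the start of $S_{j+1}$ by
\begin{multline*}
(2n,3j,-2n)\to(2n,3j+1,-2n)\to(n,3j+1,-2n)\\ \to(n,3j+1,-n)\to(n,3j+3,-n).
\end{multline*}
We join the floor to the start of $S_1$ by
\[
(n,2,-3n)\to(n,2,-n)\to(n,3,-n),
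\]
and we prolong $S_n$ to the point $\zeta=(0,3n+1,3n)$ by
\[
(2n,3n,-2n)\to(2n,3n+1,-2n)\to(0,3n+1,-2n)\to\zeta .
\]
The result is a simple path from the floor to $\zeta$ with $n^2$ turns, which we call the \emph{coil}. Beside each descending side we place a \emph{pin}
\[
(-i,3j-1,-3n)\to(-i,3j-1,n),\qquad n\le i\le2n-1,\quad 1\le j\le n .
\]
The coil meets the planes $\{x_2=3j-1\}$ only where $x_1=n$, so all these wires are disjoint. Their total length is at most $Cn^3$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.33]
\fill[gray!25] (1.5,-0.75) rectangle (9,0.75);
\draw[thick,->] (3,-3)--(3,3)--(-3,3)--(-3,-4)--(4,-4)--(4,4)--(-4,4)--(-4,-5)--(5,-5)--(5,5)--(-5,5)--(-5,-6)--(6,-6);
\foreach \x in {-3.3,-4.3,-5.3} \draw[dashed] (\x,-9)--(\x,3);
\draw (-10,-9)--(10,-9) node[right]{\small floor};
\node[right] at (9,0) {\small $\Pi$};
\end{tikzpicture}
\caption{One spiral for $n=3$, seen along the $x_2$-axis. The pins (dashed and slightly displaced) stand in a neighboring plane. The box $\Pi$ of Lemma~\ref{lem:field} is shaded.}\label{fig}
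\end{figure}

To thicken the wires, we tile $\R^3$ by the unit cubes centered at the lattice points. In each cube centered on a wire we put one of four fixed smooth pieces: a straight cylinder of radius $1/4$, an elbow where the wire turns, a cap at its free end, or a foot which merges smoothly into the floor. Each piece coincides with the cylinder of radius $1/4$ near the faces crossed by the wire, and stays away from the other faces.

Let $\Omega_{n,k}$ be the box
\[
(-4n,4n)\times(-2n,6nk)\times(-3n,5n)
\]
minus the $k$ translates of the thickened wires by $6n(\ell-1)e_2$, $1\le\ell\le k$. The edges and vertices of the box are rounded off in a fixed smooth way inside the unit cubes centered on its edges.

The surface $\partial\Omega_{n,k}$ arises from the boundary of the rounded box by replacing finitely many disjoint disks with other disks. It is thus a smoothly embedded sphere, and $\Omega_{n,k}$ is diffeomorphic to a ball by Alexander's theorem \cite{alexander}. In a block of $3\times3\times3$ cubes, only finitely many configurations occur up to translation, independently of $n$ and $k$. By compactness we obtain the first of the estimates
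\begin{equation}\label{geom}
\rho\ge c\ \text{ on }\partial\Omega_{n,k},\qquad |\Omega_{n,k}|\le Ckn^3,\qquad|\partial\Omega_{n,k}|\le Ckn^3 .
\end{equation}
The other two follow by counting cubes.

The test fields for the next theorem are provided by Lemma~\ref{lem:field} below.

\begin{Thm}\label{thm:rates}
There is $r_0>0$, depending only on $M$, such that \eqref{vol} and \eqref{per} hold for all $0<r\le r_0$ and all $k\ge1$. They remain true if the infima are restricted to smooth domains diffeomorphic to a ball.
\end{Thm}

\begin{proof}
Let $\Omega\in\A_r$. Since $P_p(\Omega)\le r^{-p}|\partial\Omega|$, inequality \eqref{main} gives
\[
\frac1{\lambda_k^\Omega}\le C\left(\frac{|\Omega|^{2/3}}{k^{2/3}}+\frac{|\partial\Omega|^{8/3}}{r^{10/3}k^{8/3}}\right).
\]
The lower bound in \eqref{per} follows from the isoperimetric inequality. The one in \eqref{vol} follows from $r|\partial\Omega|\le C\sum_i\rho_i^3\le C|\Omega|$, see Lemma~\ref{lem:cover}(iv).

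For the upper bounds, we first show that
\begin{equation}\label{eight}
\lambda_k^{\Omega_{n,k}}\le Cn^{-8}.
\end{equation}
Write $\Omega=\Omega_{n,k}$, and let $A_\ell$ be the translate by $6n(\ell-1)e_2$ of the field in Lemma~\ref{lem:field}. The fields $A_1,\dots,A_k$ have disjoint supports. The support of $A_\ell$ meets $\partial\Omega$ only along the ascending sides of the $\ell$-th coil, and $\curl A_\ell=0$ near $\partial\Omega$. Since $\partial\Omega$ is simply connected, there is $\theta_\ell\in C^\infty(\R^3)$ with $\nabla\theta_\ell=A_\ell$ near $\partial\Omega$.

We normalize $\theta_\ell$ to vanish on the walls of the box. It then vanishes on the surface of all the pins and of all the other coils. On the surface of the $\ell$-th coil it increases by $1$ along each ascending side and is locally constant elsewhere. Its value on the descending side of the turn $i$ of $S_j$ is therefore
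\[
N_{ij}=(j-1)n+(i-n+1).
\]
These numbers run through $1,\dots,n^2$.

The fields $A_\ell-\nabla\theta_\ell$ belong to $C_c^\infty(\Omega)^3$. For $t\in\R^k$ we set
\begin{equation}\label{test}
u_t=\sum_\ell t_\ell A_\ell-\nabla\Theta,\qquad \Theta=f+\sum_\ell t_\ell\theta_\ell,
\end{equation}
where $f\in H^1_0(\Omega)$ is determined by $\dive u_t=0$. Then $f$ is smooth up to the boundary, $u_t\in X(\Omega)$ depends linearly on $t$, and
\begin{equation}\label{num}
\int_\Omega|\curl u_t|^2\,dx\le\frac{C|t|^2}{n}.
\end{equation}

In $\{x_1<0\}$ we have $u_t=-\nabla\Theta$. Fix $\ell,i,j$ and consider the segments parallel to $e_2$, with $|x_1+i|<1/4$ and $|x_3|<n/2$, which cross the gap between the corresponding pin and descending side. They lie in $\Omega$, have length at most $1$, and their union has cross-section of area $n/2$. The function $\Theta$ equals $0$ at one end of each segment and $t_\ell N_{ij}$ at the other. Different gaps are disjoint, so the Cauchy-Schwarz inequality on each segment gives
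\[
\int_\Omega|u_t|^2\,dx\ge\frac n2\,|t|^2\sum_{m=1}^{n^2}m^2\ge\frac{n^7}{6}\,|t|^2 .
\]
In particular, the fields $u_t$ form a space of dimension $k$. Together with \eqref{num} and \eqref{minmax}, this proves \eqref{eight}.

Next, choose $r_0$ so that the ball of unit volume and the ball of unit perimeter belong to $\A_{r_0}$. Each of them contains $k$ disjoint balls of radius $ck^{-1/3}$. Placing in these rescaled copies of a fixed smooth, compactly supported, divergence-free field, we see that both infima are at most $Ck^{2/3}$. It remains to bound them by the second terms in the minima.

Rescale $\Omega_{n,k}$ to unit volume. By \eqref{geom} and \eqref{eight}, the new domain satisfies
\[
\rho\ge c_1k^{-1/3}n^{-1},\qquad\lambda_k\le Ck^{2/3}n^{-6},
\]
with $c_1=c_1(M)>0$. If $r\le c_1k^{-1/3}$, the choice $n=\lfloor c_1k^{-1/3}/r\rfloor$ gives a domain in $\A_r$ with $\lambda_k\le Cr^6k^{8/3}$. Otherwise $k^{2/3}\le Cr^6k^{8/3}$, and the ball gives the same bound. This proves \eqref{vol}.

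Rescaling $\Omega_{n,k}$ to unit perimeter instead, we get
\[
\rho\ge c_2(kn^3)^{-1/2},\qquad\lambda_k\le Ckn^{-5},
\]
with $c_2=c_2(M)>0$. If $kr^2\le c_2^2$, the choice $n=\lfloor(c_2^2/(kr^2))^{1/3}\rfloor$ gives a domain in $\A_r$ with $\lambda_k\le Cr^{10/3}k^{8/3}$. Otherwise $k^{2/3}\le k\le Cr^{10/3}k^{8/3}$, and we use the ball again. This proves \eqref{per}.
\end{proof}

\begin{Rem}
Theorem~\ref{thm:rates} also holds, with absolute constants, if the condition $\rho\ge r$ is replaced by the uniform interior and exterior ball condition with radius $r$. Indeed, take $M=1$. It is well known that the ball condition implies $\rho\ge cr$, which gives the lower bounds. The finiteness argument behind \eqref{geom} shows that all the domains $\Omega_{n,k}$ satisfy the ball condition with one fixed radius, which gives the upper bounds.
\end{Rem}

\begin{Lem}\label{lem:field}
Let $\Pi=(n/2,3n)\times(-n,5n)\times(-n/4,n/4)$. This box misses the thickened pins and meets the thickened coil only along its ascending sides. There is $A\in C_c^\infty(\Pi)^3$ with
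\[
\int_{\R^3}|\curl A|^2\,dx\le\frac Cn
\]
such that, near each thickened ascending side, $A$ is the gradient of a function equal to $0$ for $x_3\le-n/4$ and to $1$ for $x_3\ge n/4$.
\end{Lem}

\begin{proof}
The center of a unit cube of the tiling which meets $\Pi$ satisfies $x_1>0$ and $|x_3|<n$. The only lattice points of the wires with these properties are interior points of ascending sides. In $\Pi$ the thickened wires therefore consist of the $n^2$ vertical cylinders of radius $1/4$ with axes $\{x_1=i,\ x_2=3j\}$. On them, $(x_1/n,x_2/n)\in(2/3,2)\times(0,4)$.

Fix $\alpha\in C_c^\infty((1/2,3)\times(-1,5))$ with $\alpha=1$ on $[2/3,2]\times[0,4]$, and $\beta\in C_c^\infty(-1/4,1/4)$ with $\int\beta=1$. Set
\[
A(x)=\frac1n\,\alpha\Big(\frac{x_1}n,\frac{x_2}n\Big)\beta\Big(\frac{x_3}n\Big)e_3 .
\]
Near each cylinder, $A$ is the gradient of $\int_{-\infty}^{x_3/n}\beta(s)\,ds$. The integral estimate follows from $|\curl A|\le Cn^{-2}$ and $|\Pi|\le Cn^3$.
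\end{proof}

\section{Coil domains with a conical head}

The estimates \eqref{geom} and \eqref{eight} for $\Omega_{n,1}$ show that the infimum in \eqref{threshold} vanishes for $p<5/4$. To reach $7/5$, we replace the pins by one large conductor, attached to the free end of the coil through a cone.

In this section we use the coordinates $y=x-\zeta$, in which the floor is $\{y_3=-6n\}$. The thickened coil and the box $\Pi$ lie in $\{|y|<10n\}$. Fix a compact convex body of revolution
\[
H\subset\{|y'|\le y_3\le2\}
\]
which coincides with the cone $\{|y'|\le y_3\}$ for $y_3\le1$ and has smooth boundary except at the origin. Fix also a smooth non-decreasing function $\kappa$ with $\kappa(s)=1/4$ for $s\le0$ and $\kappa(s)=s$ for $s\ge1/2$.

Given $R\ge20n$, take one thickened coil, without pins, and replace its cap by the \emph{head}
\[
\{|y'|\le\kappa(y_3),\ |y_3|\le1/2\}\cup\big(RH\cap\{y_3\ge1/2\}\big).
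\]
Let $D$ be the box $(-4,4)^2\times(0,4)$, rounded off as before, and let $D_R=RD-6ne_3$. We define $\Omega_n^R$ as $D_R$ minus the coil and its head. Its boundary is again a smoothly embedded sphere, so it is diffeomorphic to a ball. Its weighted perimeters are estimated in Lemma~\ref{lem:weighted} below.

\begin{Thm}\label{thm:threshold}
If $7/5\le p<2$, then every $\Omega\in\A$ satisfies
\[
\lambda_1^\Omega\,P_p(\Omega)^{2/(2-p)}\ge c_p>0 .
\]
If $0\le p<7/5$, the left-hand side has infimum zero, even among smooth domains diffeomorphic to a ball. In particular, \eqref{threshold} holds.
\end{Thm}

\begin{proof}
Let $7/5\le p<2$. Then $0<2-p\le3/5$, and hence
\[
\sum_i\rho_i\le\Big(\sum_i\rho_i^{3/5}\Big)^{5/3}\le\Big(\sum_i\rho_i^{2-p}\Big)^{1/(2-p)} .
\]
The first claim follows from \eqref{LC} and Lemma~\ref{lem:cover}(iv).

For the second claim, we show that
\begin{equation}\label{head}
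\lambda_1^{\Omega_n^R}\le\frac{C}{n^5R}.
\end{equation}
With $A$ as in Lemma~\ref{lem:field}, construct $u=A-\nabla\Theta\in X(\Omega_n^R)$ as in \eqref{test}. Then $\int|\curl u|^2\le C/n$. The function $\Theta$ vanishes on the floor. It equals $n^2$ on the surface of the head, because the coil has $n^2$ ascending sides.

For $R/2<|y'|<R$, consider the vertical segment from the point $(y',-6n)$ of the floor to the point $(y',|y'|)$ of the head. It avoids $\{|y|<10n\}$, so it lies in $\Omega_n^R$ and $u=-\nabla\Theta$ along it. Its length is at most $2R$. Therefore
\[
\int_{\Omega_n^R}|u|^2\,dx\ge\frac{3\pi R^2}{4}\cdot\frac{n^4}{2R},
\]
and \eqref{head} follows.

Now let $0\le p<7/5$ and take $R=20n^{3/(2-p)}$. Lemma~\ref{lem:weighted} gives $P_p(\Omega_n^R)\le C_pR^{2-p}$. By \eqref{head},
\[
\lambda_1^{\Omega_n^R}\,P_p(\Omega_n^R)^{2/(2-p)}\le C_p\frac{R}{n^5}=20\,C_p\,n^{(5p-7)/(2-p)}\xrightarrow[n\to\infty]{}0 .
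\]
The left-hand side is invariant under dilations, so \eqref{threshold} follows as well.
\end{proof}

\begin{Rem}
Let $20n^3\le R\le20n^5$. By Lemma~\ref{lem:weighted}, $P_1(\Omega_n^R)\le CR$ and $P_{7/5}(\Omega_n^R)\le Cn^3$. In view of \eqref{LC}, these two estimates and \eqref{head} must all be two-sided:
\[
P_1(\Omega_n^R)\asymp R,\qquad P_{7/5}(\Omega_n^R)\asymp n^3,\qquad\lambda_1^{\Omega_n^R}\asymp\frac1{n^5R}.
\]
The scale-invariant ratio $P_{7/5}^{5/3}/P_1$ is bounded below on $\A$, and here it is $\asymp n^5/R$. Thus \eqref{LC} is attained up to a constant factor at every possible order of magnitude of this ratio.
\end{Rem}

\begin{Lem}\label{lem:weighted}
For $0\le p<2$ and $R\ge20n$ we have
\[
P_p(\Omega_n^R)\le C_p\big(n^3+R^{2-p}\big).
\]
\end{Lem}

\begin{proof}
Every point $y\in RH$ has distance at least $y_3\ge|y|/\sqrt2$ from the floor, and at least $R\ge|y|/3$ from the rest of $\partial D_R$. By the triangle inequality,
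\begin{equation}\label{sep}
|y-\tilde y|\ge\tfrac14\max\{|y|,|\tilde y|\}\qquad\text{for }y\in RH,\ \tilde y\in\partial D_R .
\end{equation}
Taken by itself, $\partial(RH)$ is an $M$-Lipschitz graph in the ball of radius $c|y|$ about each of its points $y\ne0$. This follows from the dilation invariance of the cone and the smoothness of $\partial H$ away from the origin. Likewise, $\partial D_R$ is such a graph in balls of radius $cR$, and $|y|\le CR$ on it.

Let $y\in\partial\Omega_n^R$ with $|y|\ge20n$. The ball $B(y,|y|/4)$ misses $\{|y|<10n\}$, and by \eqref{sep} it meets only one of the two surfaces above. Hence $\rho(y)\ge c|y|$. Both surfaces lie in $\{|y|\le CR\}$ and have area at most $Ct^2$ in $\{|y|<t\}$, for every $t>0$. Since $p<2$, summing over dyadic shells gives
\[
\int_{\partial\Omega_n^R\cap\{|y|\ge20n\}}\rho^{-p}\,d\sigma\le C_pR^{2-p}.
\]

On the remaining part of the boundary we have $\rho\ge c$. For the floor, the coil and the part of the head with $|y|\le2$, this follows from the finiteness argument behind \eqref{geom}. For a boundary point $y$ of the head with $|y|>2$, the ball $B(y,|y|/4)$ lies in $\{y_3>1/2\}$ and meets only $\partial(RH)$, so again $\rho(y)\ge c|y|$. In $\{|y|<20n\}$ the coil has area at most $Cn^3$, while the floor and the head have area at most $Cn^2$. This part of the boundary therefore contributes at most $Cn^3$.
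\end{proof}

\end{document}
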